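# How Deep Networks Extrapolate by Multi-task Learning – Weight Decay Transfers a Shared Feature Beyond the Training Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Heiss, Teichmann and Wutte observed that a wide ReLU network trained with weight decay can continue one task into a region where only other tasks have labels. We prove that depth causes such extrapolation for a large class of tasks. Let all tasks be smooth functions of an unknown $k$-dimensional feature $H$, which the auxiliary tasks determine. Under a connectivity condition, every network of depth $L$ and squared weight norm $kL+O(1)$ that fits the auxiliary tasks is a function of $H$ in *all* its outputs, up to an error $(C/L)^{L/2}$. No layer has to be narrow. Weight decay therefore learns a target task wherever $H$ takes a value that also occurs in the target's training region, however far away that region is. The exponent of the rate does not depend on the input dimension. The result covers generic scalar features in dimension at least two, including periodic ones with disconnected level sets. In dimension one, periodic extrapolation can fail at every depth.

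## 1 Introduction

Heiss et al. (2021) characterized infinitely wide $\ell^2$-regularized neural networks (NNs) in function space and proved that their outputs influence one another. One of their experiments shows a much stronger effect. Seven periodic tasks are trained jointly, and the first has labels on only half of the domain. The network predicts it correctly on the other half, although every hidden layer is wide.

Standard generalization bounds cannot explain this, because the training and test regions of that task are disjoint. A wide network can also compute the task with separate neurons and do anything on the unseen half. An explanation must show that the regularizer excludes this.

A bias towards low Jacobian rank is not enough. Consider the feature $H(x)=\cos 2\pi x_1+\cos 2\pi x_2$ on a large square. A function whose gradient is parallel to $\nabla H$ may still behave differently on every hill of $H$.

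We show that weight decay imposes a global constraint that resembles analytic continuation. Once a deep network has merged two inputs, it must keep them merged as they move along any two paths on which their features agree. In the example, labels from a single period cell determine the learned target on the whole square.

### 1.1 Related Work

The statistical theory of shared representations (Caruana, 1997; Baxter, 2000; Maurer et al., 2016; Du et al., 2021) bounds the error of a task under its own input distribution. Shenouda et al. (2024), Lippl and Lindsey (2024) and Nakhleh et al. (2024) describe how weight decay couples tasks, mainly for one hidden layer. Ongie and Parhi (2026) construct the function spaces of deep weight decay. These works do not give guarantees outside a task's support.

Xu et al. (2021) show that ReLU networks in the kernel regime extrapolate linearly along rays. Simchowitz et al. (2023) obtain extrapolation for bilinear models through matrix completion. The preprint *Disentanglement from Nonlinear Task Sparsity* (2026) considers our data regime and approaches it through task sparsity. We use no structural prior beyond ordinary weight decay.

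Closest in technique is the work on low-rank bias at large depth (Golowich et al., 2018; Timor et al., 2023; Jacot, 2023a,b). Jacot (2023b) proves that most weight matrices are nearly of rank $k$, and our Lemma 15 is a variant of his theorem. His corresponding result for hidden representations assumes a bound on the neural tangent kernel, and he observes the learning of a symmetry numerically. We need no such bound, and we prove which inputs the network identifies.

The cone argument in Lemma 16 comes from the theory of inertial manifolds (Foias et al., 1988). Lemma 14 uses a mountain-climbing argument (Goodman et al., 1989). Proposition 11 uses a frequency bound of the kind found by Nakhleh and Nowak (2026).

### 1.2 Contribution

- We prove that the invariances of the auxiliary tasks pass to every output, at a rate that is superexponential in depth and sharp up to its constant (Theorem 5).
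- We bound the target's error outside its support by errors inside the training supports, and deduce a learning guarantee for weight decay (Theorem 6, Corollary 7). To our knowledge, this is the first such guarantee for fully connected networks of unrestricted width with an unknown nonlinear shared feature.
- We describe which new tasks a very deep network can add at bounded cost (Corollary 8).
- We show that periodic extrapolation behaves differently in dimension one, and that no fixed depth serves all tasks (Section 5).

## 2 Setting and Notation

Fix $\alpha\in[0,1)$ and let $\sigma(s)=\max(s,\alpha s)$. This is the ReLU for $\alpha=0$ and a leaky ReLU otherwise.

**Definition 1 (Deep NN).** A network $f=f_\theta:\mathbb R^d\to\mathbb R^T$ of depth $L\ge4$ is given by
$$z_0(x)=x,\qquad z_\ell(x)=W_\ell\,\sigma_{\ell-1}(z_{\ell-1}(x))+b_\ell,\qquad f=z_L .$$
Here $\sigma_0=\mathrm{id}$ and $\sigma_1=\sigma_{L-1}=\sigma$. Every other $\sigma_\ell$ is fixed to be $\sigma$ or the identity. The hidden widths are arbitrary, and $\theta$ collects all weights and biases.

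This includes the deep stacked networks of Heiss et al. (2021) with identity link and a ReLU or linear activation between stacks. We write $|\cdot|$ for Euclidean norm and Lebesgue measure, and $\|\cdot\|$ and $\|\cdot\|_F$ for operator and Frobenius norms.

Given $N$ samples per task, the training objective is
$$\frac1N\sum_{t=1}^T\sum_{i=1}^N\big(f_t(x_{t,i})-y_{t,i}\big)^2+\lambda|\theta|^2. \tag{1}$$
A *solution* is a network whose objective is within $\lambda$ of the infimum over all widths. Every global minimizer is a solution.

### 2.1 Definition of a Shared Feature

**Definition 2.** Let $\Omega\subset\mathbb R^d$ be compact. The tasks $f^*=(F,g)$ *share the feature* $H$ if $f^*=\phi\circ H$ for $C^\infty$ maps $H:\mathbb R^d\to\mathbb R^k$ and $\phi:\mathbb R^k\to\mathbb R^T$, and $H=\psi\circ F$ on $\Omega$ for a Lipschitz map $\psi:\mathbb R^{T-1}\to\mathbb R^k$. We call $F$ the *auxiliary tasks* and the scalar function $g$ the *target*. We split a network accordingly as $f=(f_{\rm aux},f_T)$.

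The learner knows none of $H,\phi,\psi,k$. Fix a nonempty open set $U\subset\Omega$ on which $DH$ has rank $k$.

**Assumption 3 (Connectivity).** One of the following holds.

- **(a)** $k=1$ and $U$ is connected.
- **(b)** $\alpha>0$, $U$ is connected, and there is a continuous $s:H(U)\to U$ with $H\circ s=\mathrm{id}$.
- **(c)** Every level set of $H|_U$ is connected.

In (a) and (b), the level sets may have any number of components. Section 4 gives examples.

The constant $C$ may change from line to line. It may depend on the tasks, on $\Omega,U,\alpha$, and on the sets $K,A$ and the number $B$ in a statement. It never depends on $L$, the widths, $\theta$, $N$ or $\lambda$.

## 3 Characterizing the Learned Function Outside the Training Support

Throughout this section the tasks share the feature $H$. We study networks that satisfy the budget
$$\sum_{\ell=1}^L\|W_\ell\|_F^2\le kL+B \tag{2}$$
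for some $B\ge0$. By the inequality of arithmetic and geometric means (AM–GM), they obey
$$\operatorname{Lip}(f)\le\prod_\ell\|W_\ell\|_F\le e^{B/2}k^{L/2}. \tag{3}$$
The true tasks fit within such a budget, by the usual encoder–decoder construction (Jacot, 2023a).

**Lemma 4.** There is $B_0\ge0$ such that, for every $L$, the function $f^*$ is a uniform limit on $\Omega$ of depth-$L$ networks with $|\theta|^2\le kL+B_0$.

*Proof.* On a compact set, every $C^\infty$ function is a uniform limit of one-hidden-layer ReLU networks with bounded parameter norm (Klusowski and Barron, 2018). The same holds for $\alpha>0$, since $\sigma(s)+\alpha\sigma(-s)=(1-\alpha^2)\max(s,0)$.

Choose $c$ so that all coordinates of $H+c$ exceed $2$ on $\Omega$. Let the first two layers approximate $H+c$ and the last two approximate $\phi(\cdot-c)$. In between, take $W_\ell=I_k$ and $b_\ell=0$. ∎

From now on, Assumption 3 is in force.

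**Theorem 5 (Every output is a function of the feature).** Let $K\subset U$ be compact and $B\ge0$. Every network that satisfies (2) obeys, for all $x,x'\in K$,
$$|f(x)-f(x')|\le Ck^L\Big(|H(x)-H(x')|+\sup_\Omega|f_{\rm aux}-F|\Big)+\Big(\frac CL\Big)^{L/2}.$$

*Proof.* See Appendix A.3. The central step is Lemma 17. ∎

The theorem assumes nothing about the target output. Our next result turns it into a bound between regions that may be disjoint.

**Theorem 6 (Extrapolation).** Let $A\subset U$ be open, let $K\subset U$ be compact with $H(K)\subset H(A)$, and let $B\ge 0$. Every network that satisfies (2) obeys
$$\|f_T-g\|_{L^2(K)}\le C\|f_T-g\|_{L^2(A)}+Ck^{2L}\,\|f_{\rm aux}-F\|_{L^2(\Omega)}^{2/(2k+3)}+\Big(\frac CL\Big)^{L/2}.$$

*Proof.* See Appendix A.4. ∎

**Corollary 7 (Learning by weight decay).** Let $A\neq\emptyset$ and $K$ be as in Theorem 6. Draw independent samples, with inputs uniform on $\Omega$ for the auxiliary tasks and uniform on $A$ for the target. Let the label noise be conditionally centered and bounded by $\nu\in[0,1]$. Suppose that $0<\lambda\le1/L$, $0<\beta<1$ and
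$$N\ge(\beta\lambda)^{-2}\,(C+C\nu^2/\lambda)^{2L}.$$
Then, with probability at least $1-\beta$, every solution of (1) satisfies
$$\|f_T-g\|_{L^2(K)}\le Ck^{2L}(\lambda L)^{1/(2k+3)}+(C/L)^{L/2}.$$
In particular, the error tends to zero in probability for suitable sequences $L_N\to\infty$ and $\lambda_N\to0$. Without noise and for fixed $\beta$, the choice $L=\lceil\log N/\sqrt{\log\log N}\rceil$, $\lambda=C^L/(\beta\sqrt N)$ gives the error bound $N^{-1/(4k+6)+o(1)}$.

*Proof.* See Appendix A.5. ∎

To state the result in function space, let $P_L(h)$ be the infimum of $\liminf_j|\theta_j|^2$ over sequences of depth-$L$ networks that converge to $h$ uniformly on $\Omega$. This is the counterpart on $\Omega$ of the functional $P$ of Heiss et al. (2021), with all layers wide.

**Corollary 8 (The cost of one more task).** Let $h:\Omega\to\mathbb R$ be continuous. If $h$ is a smooth function of $H$, then $P_L(F,h)-P_L(F)$ is bounded in $L$. If $h|_U$ is not a function of $H$, then $P_L(F,h)-P_L(F)\to\infty$.

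*Proof.* See Appendix A.5. ∎

**Remark 9 (Sharpness).** The term $(C/L)^{L/2}$ in Theorem 5 is optimal up to $C$. Add to a network from Lemma 4 a chain of single active neurons whose weights have norm $L^{-1/2}$ in each layer. This raises the left side of (2) by one. It adds $L^{-L/2}\langle e,x\rangle$ plus a constant to the target output, for any unit vector $e$.

The region in Theorem 6 is also essentially maximal. Outside $H^{-1}(\overline{H(A)})$, the data do not determine $g$ even if $H$ is known.

**Remark 10 (Optimality is not required).** Theorems 5 and 6 use only the weight norm and the errors of the network. They apply to the output of any training method that reaches the budget (2). For $k=1$, the factors $k^L$ and $k^{2L}$ equal one.

## 4 Discussion of the Shared Feature

### 4.1 Scalar Features

Let $d\ge2$ and let the interior of $\Omega$ be connected. Removing finitely many points leaves it connected. Hence (a) holds for every scalar feature with finitely many critical points, where $U$ is the set of all other interior points. This includes all Morse functions, and so a generic smooth feature. A single generic auxiliary task $F=H$ thus makes a deep ReLU network transfer all of its invariances, including the discrete ones.

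### 4.2 Vector-valued Features

Case (c) covers continuous symmetries. For example, let the input consist of $j<m$ vectors in $\mathbb R^m$, let $H$ be their Gram matrix, and let $\Omega$ be a centered ball. Take for $U$ the linearly independent tuples in its interior. The level sets are orbits of the rotation group. Labels for the target in a narrow range of orientations then suffice for all orientations.

Case (b) covers features such as $H_i(x)=\cos x_{2i-1}+\cos x_{2i}$, $i\le k$, on a large centered cube. A map $s$ is given by $x_{2i-1}=x_{2i}=\arccos(h_i/2)$.

## 5 Connection to the Periodic Experiment

The experiment of Heiss et al. (2021) has $d=k=1$. To compare dimensions, consider
$$H(x)=\sum_{j=1}^d\cos2\pi x_j,\qquad\Omega=[0,n]^d,\qquad F=\epsilon H,\qquad g=H, \tag{4}$$
with target inputs only in the cell $[0,1]^d$.

For $d\ge2$, Corollary 7 applies for every $n\in\mathbb N$ and $\epsilon>0$. Its proof shows that the solutions satisfy (2), so they are uniformly Lipschitz by (3). They therefore converge to $g$ uniformly on all $n^d$ cells, in probability. For $d=1$ the critical points disconnect the domain, and the conclusion can fail.

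**Proposition 11.** There is an $n$ with the following properties. Say that (4) *fails at depth $L$* if $\sup_\Omega|f_T-g|>1/2$ for every noiseless data set, every $\lambda>0$ and every solution of (1).

1. For $d=1$, there is an $\epsilon>0$ for which (4) fails at every depth.
2. For $d=2$ and each $L$, there is an $\epsilon>0$ for which (4) fails at depth $L$.

*Proof.* Let $\Pi=\prod_\ell\|W_\ell\|_F$. We first show that $f_T$ is a difference of two convex $\Pi$-Lipschitz functions. Suppose that coordinate $i$ of a layer is a difference $u_i-v_i$ of convex $m_i$-Lipschitz functions. In the first layer this holds with $m_i$ the row norms of $W_1$. Activations preserve the property, because
$$\sigma(u-v)=\max(u,\alpha u+(1-\alpha)v)-v .$$
A weight matrix $W$ replaces the vector $m$ by $(\sum_j|W_{ij}|m_j)_i$, whose norm is at most $\|W\|_F|m|$. This proves the claim.

Consider the difference quotients of $f_T$ between consecutive points $(j/2)e_1$, $0\le j\le2n$. By the claim, this sequence has total variation at most $4\Pi$. If $\sup_\Omega|f_T-g|\le1/2$, the quotients alternate in sign and have modulus at least $2$. Then $\Pi\ge2n-1$.

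It now suffices to fit the data arbitrarily well with $|\theta|^2\le L+B_1$, where $B_1$ is independent of $n$ and $L$. Every solution then has $\Pi\le e^{(B_1+1)/2}$, which is less than $2n-1$ for large $n$. Note that multiplying $W_\ell$ by $\epsilon^{1/j}$ and $b_\ell$ by $\epsilon^{\ell/j}$ scales a depth-$j$ network by $\epsilon\le1$, and its squared norm by at most $\epsilon^{2/j}$.

For $d=1$, carry $x\ge0$ through $L-2$ single neurons of weight one. Then place two shallow networks side by side. One approximates $g$ on $[0,1]$ at a fixed cost. The other approximates $\epsilon H$ on $[0,n]$, at cost at most one if $\epsilon=\epsilon(n)$ is small.

For $d=2$, place two networks from Lemma 4 side by side. One approximates $g$ on $[0,1]^2$. The other approximates $H$ on $[0,n]^2$ and is scaled by $\epsilon$. Its cost is at most one if $\epsilon=\epsilon(n,L)$ is small. ∎

This does not contradict the experiment, which uses other tasks. In dimension one, extrapolation depends on the relative costs of the tasks. In the higher-dimensional example, sufficient depth enforces it whatever these costs are.

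## 6 Conclusion

Under Assumption 3, deep networks with weight decay extrapolate a task as far as a learner who knows the shared feature could. They need no narrow layer to do so.

Three limitations remain. For the plain ReLU with $k\ge2$, we treat only connected level sets, and we do not know whether case (b) holds for $\alpha=0$. The constants depend on the tasks and hence possibly on $d$, and the required depth may be large. Finally, we do not prove that gradient descent reaches the budget (2).

## Appendix A. Proofs

### A.1 Linked Points

A *box* is an open set $O$ with $\overline O\subset U$, together with a diffeomorphism $\Phi=(H,w)$ defined near $\overline O$ that maps $O$ onto a product $V\times V'\subset\mathbb R^k\times\mathbb R^{d-k}$ of open balls. By the implicit function theorem, every point of $U$ lies in arbitrarily small boxes. Two points of $\overline O$ with the same feature are joined by a *vertical segment*, the preimage under $\Phi$ of a straight segment. The feature is constant on it.

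Let $\mathbb B_r$ be the closed centered ball of radius $r$ in $\mathbb R^k$.

**Lemma 12 (Discs).** For compact $K\subset U$, there are $r\in(0,1]$, $\kappa\ge1$ and a $\kappa$-Lipschitz map $\tau:K\times\mathbb B_r\to U$ with
$$\tau(x,0)=x,\qquad H(\tau(x,u))=H(x)+u.$$
Each $\tau(\cdot,u)$ is the restriction of a diffeomorphism with Jacobian determinant at least $1/\kappa$ on $K$.

*Proof.* Take the time-one flow of the vector field $y\mapsto DH(y)^+u$, where $+$ denotes the pseudoinverse. It is defined and smooth near $K\times\{0\}$. ∎

**Definition 13.** Let $\Sigma\subset U$ be compact. An equivalence relation on $\Sigma$ has the *continuation property* if, for all paths $\gamma,\gamma':[0,1]\to\Sigma$ with $H\circ\gamma=H\circ\gamma'$, equivalence of the starting points implies equivalence of the endpoints. Let $\sim_\Sigma$ be the smallest such relation.

In cases (a) and (b), we say that $x,x'$ are *linked in $\Sigma$* if $x\sim_\Sigma x'$, and we assign the link length zero. In case (c), a *link in $\Sigma$* is a rectifiable path in $\Sigma$ on which $H$ is constant.

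Equality of features has the continuation property, so linked points have the same feature. Taking $\gamma'$ constant shows that the endpoints of a path in $\Sigma$ with constant feature are $\sim_\Sigma$-equivalent.

**Lemma 14.** For compact $K\subset U$, there is a compact $K'$ with $K\subset K'\subset U$ in which any two points of $K$ with the same feature are linked. The links have uniformly bounded length.

*Proof.* **(a)** Cover $K$ by finitely many boxes with connected union, and let $K'$ be the closure of that union. Any two points of $K$ are joined by a path $c$ in $K'$ made of finitely many segments that are straight in box coordinates. Then $h=H\circ c$ is affine on each of finitely many intervals $[t_i,t_{i+1}]$.

We show by induction on $i$ that $c(a)\sim c(t)$ whenever $a,t\le t_i$ and $h(a)=h(t)$. If $h$ is constant on $[t_i,t_{i+1}]$, the induction step is immediate.

Otherwise $h$ is injective on this interval. Let $a\le t_i<t\le t_{i+1}$ with $h(a)=h(t)$. Let $a_1$ be the last time in $[a,t_i]$ with $h(a_1)=h(t)$, and let $a_0$ be the first later time with $h(a_0)=h(t_i)$. On $[a_1,a_0]$, the values of $h$ lie between $h(t_i)$ and $h(t)$.

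Run $c$ backwards from $a_0$ to $a_1$, and simultaneously follow the point of $c([t_i,t])$ with the same feature. The starting points $c(a_0)$ and $c(t_i)$ are equivalent by induction. Hence $c(t)\sim c(a_1)$, and $c(a_1)\sim c(a)$ by induction.

**(b)** Enlarge $K$ to a compact path-connected $K_1\subset U$ that contains a point $x_0$ in the range of $s$. Put $K'=K_1\cup s(H(K_1))$. If $\gamma$ joins $x_0$ to $x$ in $K_1$, then $s\circ H\circ\gamma$ also starts at $x_0$ and has the same features. Thus $x\sim_{K'}s(H(x))$, and transitivity gives the claim.

**(c)** The set $Z$ of pairs in $K\times K$ with equal features is compact. For $(x,x')\in Z$, connectedness of the level set gives boxes $O_1,\dots,O_m$ with $x\in O_1$, $x'\in O_m$ and $H(x)\in H(O_i\cap O_{i+1})$ for $i<m$. These conditions are open in $(x,x')$. So all nearby pairs in $Z$ are joined by $m$ vertical segments in the same boxes. Finitely many such chains cover $Z$. ∎

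### A.2 Bottlenecks Created by Weight Decay

Fix a compact $K_0\subset U$, with $\tau,r,\kappa$ from Lemma 12. Enlarge $\kappa$ so that it also bounds $\operatorname{Lip}(\psi)$ and $\operatorname{diam}\Omega$. Fix a nonempty compact $\Sigma\subset K_0$ and a network that satisfies (2). Put
$$S=\tau(\Sigma\times\mathbb B_r),\qquad\delta_\Sigma=\sup_S|f_{\rm aux}-F|,\qquad\varepsilon=\kappa\delta_\Sigma,\qquad\hat H=\psi\circ f_{\rm aux}.$$
Then $|\hat H-H|\le\varepsilon$ on $S$. Define also
$$v=(2\kappa^2)^{-k},\qquad E=2B-4\log v,\qquad\Lambda=\begin{cases}e^{B/2},&k=1,\\ e^{\sqrt{EL}},&k\ge2,\end{cases}\qquad M=\kappa\Lambda .$$
Note that $1\le\Lambda\le Ck^{L/2}$. In Lemmas 15–17 we assume
$$\varepsilon\le r/(40\kappa M). \tag{5}$$

The network is affine on each of finitely many activation regions. Its linear part there is $J=W_LD_{L-1}\cdots D_1W_1$, with diagonal matrices $0\preceq D_\ell\preceq I$. Let $\operatorname{vol}_j$ denote the product of the $j$ largest singular values, which is submultiplicative. Let $G\subset\mathbb R^j$ be a convex body, and let $\zeta:G\to\mathbb R^d$ and $\Psi:\mathbb R^T\to\mathbb R^j$ be Lipschitz. Applying the area formula region by region gives
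$$|\Psi(f(\zeta(G)))|\le\operatorname{Lip}(\Psi)^j\operatorname{Lip}(\zeta)^j\,\max_J\operatorname{vol}_j(J)\,|G|. \tag{6}$$

**Lemma 15 (after Jacot, 2023b).** There are matrices $Q_0,\dots,Q_L$, each with $k$ orthonormal columns, such that $r_\ell:=\|W_\ell-Q_\ell Q_{\ell-1}^\top\|_F$ satisfies
$$\sum_\ell r_\ell^2\le E,\qquad\prod_\ell r_\ell\le(E/L)^{L/2}.$$
Moreover, $\prod_\ell\|W_\ell\|\le\Lambda$.

*Proof.* Take $x\in\Sigma$. The map $u\mapsto\hat H(\tau(x,u))-H(x)$ is within $r/2$ of the identity on $\mathbb B_r$. By Brouwer's theorem, its image contains $\mathbb B_{r/2}$. So (6) gives a linear part $J$ with $\operatorname{vol}_k(J)\ge v$.

Let $Q_0$ contain the top $k$ right singular vectors of $J$, and put $D_0=I$. Define $Q_\ell$ by the polar decomposition $W_\ell D_{\ell-1}Q_{\ell-1}=Q_\ell A_\ell$. Then $JQ_0=Q_LA_L\cdots A_1$. So the $A_\ell$ are positive definite and $\prod_\ell\det A_\ell\ge v$.

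Write $Y=D_{\ell-1}Q_{\ell-1}$. Since $(1-t)^2\le1-t^2$ on $[0,1]$,
$$\|W_\ell-Q_\ell Y^\top\|_F^2=\|W_\ell\|_F^2+\|Y\|_F^2-2\operatorname{tr}A_\ell,\qquad\|Q_{\ell-1}-Y\|_F^2\le k-\|Y\|_F^2 .$$
Add these and use $\operatorname{tr}A_\ell\ge k+\log\det A_\ell$. This gives
$$\tfrac12r_\ell^2\le\|W_\ell\|_F^2-k-2\log\det A_\ell. \tag{7}$$
Summing proves the first bound, and AM–GM proves the second. Finally, $\prod_\ell\|W_\ell\|\le\prod_\ell(1+r_\ell)\le e^{\sqrt{EL}}$. For $k=1$, use (3) instead. ∎

Let $\Lambda_\ell=\prod_{j\le\ell}\|W_j\|$, with $\Lambda_0=1$, and define
$$d_\ell(x,x')=|z_\ell(x)-z_\ell(x')|/\Lambda_\ell,\qquad p_\ell=Q_\ell^\top z_\ell/\Lambda_\ell .$$
The pseudometrics $d_\ell$ decrease in $\ell$, and $d_0$ is the Euclidean distance. Each $p_\ell:\mathbb R^d\to\mathbb R^k$ is 1-Lipschitz. For every $\ell$ we have $|f(x)-f(x')|\le\Lambda d_\ell(x,x')$, and hence
$$|H(y)-H(y')|\le Md_\ell(y,y')+2\varepsilon\qquad(y,y'\in S). \tag{8}$$

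We call a block of layers $(a,b]$ an *$\eta$-bottleneck* if
$$d_b(x,x')\le2|p_b(x)-p_b(x')|+\eta\,d_a(x,x')\qquad\text{for all }x,x'. \tag{9}$$

**Lemma 16.**

1. If $r_\ell\le1/2$, then $(\ell-1,\ell]$ is a $2r_\ell$-bottleneck.
2. If $\alpha>0$ and $r_\ell\le\alpha^2/10$ for all $\ell\in(a,b]$, then $(a,b]$ is an $\eta$-bottleneck with $\eta=\prod_{a<\ell\le b}(8r_\ell/\alpha)$.

*Proof.* Write $\xi_\ell=z_\ell(x)-z_\ell(x')$ and $\xi_\ell^\perp=(I-Q_\ell Q_\ell^\top)\xi_\ell$. We have $\xi_\ell=W_\ell D\xi_{\ell-1}$, where $D$ is a diagonal matrix of difference quotients and $\alpha I\preceq D\preceq I$. Consequently,
$$|\xi_\ell^\perp|\le r_\ell|\xi_{\ell-1}|. \tag{10}$$
In both parts, $\|W_\ell\|\ge1-r_\ell\ge1/2$. Part 1 follows on dividing $|\xi_\ell|\le|Q_\ell^\top\xi_\ell|+|\xi_\ell^\perp|$ by $\Lambda_\ell$.

For part 2, say that $\xi_\ell$ is *in the cone* if $|\xi_\ell^\perp|\le\frac\alpha4|\xi_\ell|$. This implies $|Q_\ell^\top\xi_\ell|\ge\frac34|\xi_\ell|$. Suppose that $\xi_{\ell-1}$ is in the cone and $\ell\in(a,b]$. Since $Q_{\ell-1}^\top DQ_{\ell-1}\succeq\alpha I$,
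$$|Q_{\ell-1}^\top D\xi_{\ell-1}|\ge\alpha|Q_{\ell-1}^\top\xi_{\ell-1}|-|\xi_{\ell-1}^\perp|\ge\tfrac\alpha2|\xi_{\ell-1}|.$$
Thus $|\xi_\ell|\ge(\frac\alpha2-r_\ell)|\xi_{\ell-1}|\ge\frac{2\alpha}5|\xi_{\ell-1}|$. By (10), $\xi_\ell$ is in the cone too.

If $\xi_b$ is in the cone, the first term of (9) bounds $d_b$. Otherwise no $\xi_\ell$ with $\ell\in(a,b]$ is in the cone. Then (10) gives $d_\ell\le(8r_\ell/\alpha)d_{\ell-1}$ throughout the block, and the second term bounds $d_b$. ∎

The next lemma shows that every sufficiently tight bottleneck pulls equivalent points together, however far apart they are in the input space.

**Lemma 17 (Continuation).** Let $x\sim_\Sigma x'$. Put
$$e_\ell=\max\big(d_\ell(x,x')-16\kappa\varepsilon,\,0\big),\qquad\eta_0=r/(20\kappa^2M^2).$$
If $(a,b]$ is an $\eta$-bottleneck, then $e_b\le(\eta/\eta_0)\,e_a$.

*Proof.* Since $e_b\le e_a$, we may assume $\eta\le\eta_0$. Put $p=p_b$, $\rho=\kappa M\eta+2\varepsilon$ and $\omega=r/(4M)$. By (5), $\kappa\rho\le r/(10M)$. In particular $\kappa\rho<\omega/2$ and $\rho\le r/2$. By (8) and (9),
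$$|H(y)-H(y')|\le2M|p(y)-p(y')|+\rho\qquad(y,y'\in S). \tag{11}$$

*Step 1: the image of each disc contains a ball.* Let $y'\in\Sigma$ and $q(u)=p(\tau(y',u))$. By (11), $|q(u)-q(u')|\ge\omega$ whenever $|u-u'|\ge r$. Therefore the maps
$$u\mapsto q(u)-q(-tu),\qquad t\in[0,1],$$
have modulus at least $\omega$ on $\partial\mathbb B_r$. The map with $t=1$ is odd. By Borsuk's theorem, a continuous odd map $\mathbb B_r\to\mathbb R^k$ without zeros on the boundary has odd degree at $0$ (Deimling, 1985, Theorem 4.1). By homotopy invariance, $q-q(0)$ has odd degree at every point of modulus less than $\omega$. Hence $q(\mathbb B_r)$ contains the open ball of radius $\omega$ around $p(y')$.

*Step 2: intermediate distances do not occur.* For $y,y'\in\Sigma$, write $y\approx y'$ if $H(y)=H(y')$ and $|p(y)-p(y')|<\omega$. In this case, Step 1 gives $u\in\mathbb B_r$ with $p(\tau(y',u))=p(y)$. Applying (11) to $y$ and $\tau(y',u)$ gives $|u|\le\rho$. So in fact
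$$|p(y)-p(y')|\le|\tau(y',u)-y'|\le\kappa\rho<\omega/2 .$$
It follows that $\approx$ is transitive, and thus an equivalence relation.

Along two paths with equal features, the continuous function $|p\circ\gamma-p\circ\gamma'|$ takes no value in $[\omega/2,\omega)$. So $\approx$ has the continuation property, and therefore $x\approx x'$.

*Step 3: contraction.* By Steps 1 and 2, there is $y=\tau(x',u)$ with $p(y)=p(x)$. From (9) and (8),
$$d_b(x,y)\le\eta\,d_a(x,x')+\eta\kappa|u|,\qquad|u|\le Md_b(x,y)+2\varepsilon .$$
Since $\kappa M\eta\le1/2$, we obtain $|u|\le2M\eta\,d_a(x,x')+4\varepsilon$. Hence
$$d_b(x,x')\le d_b(x,y)+\kappa|u|\le5\kappa M\eta\,d_a(x,x')+8\kappa\varepsilon .$$
Now use $5\kappa M\eta\le\eta/(4\eta_0)\le1/4$ and $d_a(x,x')\le e_a+16\kappa\varepsilon$. This gives $d_b(x,x')\le(\eta/\eta_0)e_a+12\kappa\varepsilon$. ∎

We now drop assumption (5).

**Proposition 18.** If $x,x'$ are linked in $\Sigma$, then
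$$|f(x)-f(x')|\le Ck^L\delta_\Sigma+(C/L)^{L/2}.$$
The constant depends only on $k,\alpha,B,r,\kappa$ and a bound on the length of the link. In particular, it does not depend on $\Sigma$.

*Proof.* If (5) fails, then $1\le C\Lambda\delta_\Sigma$. The claim then follows from (3) and $\Lambda\le Ck^{L/2}$. So assume (5).

**(a)** Here $\eta_0$ does not depend on $L$. Lemmas 16 and 17 give $e_\ell\le(2r_\ell/\eta_0)e_{\ell-1}$ if $r_\ell\le1/2$. For $r_\ell>1/2$ this inequality is trivial. Since $e_0\le\kappa$, Lemma 15 gives $e_L\le(C/L)^{L/2}$. We conclude from
$$|f(x)-f(x')|\le\Lambda(e_L+16\kappa\varepsilon). \tag{12}$$

**(b)** At most $m=100E/\alpha^4$ layers have $r_\ell>\alpha^2/10$. For these, $e_\ell\le(10r_\ell/\alpha^2)e_{\ell-1}$ trivially. The other layers form at most $m+1$ blocks. Applying Lemmas 16 and 17 to each block gives
$$e_L\le\kappa\,\eta_0^{-(m+1)}\prod_\ell\frac{10r_\ell}{\alpha^2}\le(C/L)^{L/2},$$
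because $\eta_0^{-1}\le C\Lambda^2\le C^L$. Again we conclude from (12).

**(c)** Parametrize the link by a $C$-Lipschitz path $\gamma$ on $[0,1]$. Let $\Delta=|f(x')-f(x)|$, and choose a unit vector $e$ with $\langle e,f(x')-f(x)\rangle=\Delta$. Fix $\rho\in(2\varepsilon,r]$. On $[0,1]\times\mathbb B_\rho$, put $\zeta(t,u)=\tau(\gamma(t),u)$ and
$$G_1=\hat H\circ\zeta-H(x),\qquad G_2=\langle e,f\circ\zeta-f(x)\rangle .$$
Then $|G_1(t,u)-u|\le\rho/2$, $G_2(0,u)\le M\rho$ and $G_2(1,u)\ge\Delta-M\rho$.

Let $u_0\in\mathbb B_{\rho/2}$ and $M\rho\le c\le\Delta-M\rho$. Consider the map $(t,u)\mapsto(t+c-G_2,\,u+u_0-G_1)$, with its first coordinate clipped to $[0,1]$. It has a fixed point by Brouwer's theorem. The bounds at $t=0$ and $t=1$ force $(G_1,G_2)=(u_0,c)$ there.

So the image of $(G_1,G_2)$ has volume at least $2^{-k}|\mathbb B_\rho|(\Delta-2M\rho)$. The $(k+1)$-th singular value of $W_\ell$ is at most $r_\ell$. Hence (6) gives
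$$\Delta-2M\rho\le C\max_J\operatorname{vol}_{k+1}(J)\le C\prod_\ell\|W_\ell\|^kr_\ell\le C\Lambda^k(E/L)^{L/2}.$$
Let $\rho\downarrow2\varepsilon$. ∎

### A.3 Proof of Theorem 5

Take $\tau,r,\kappa$ for $K$ from Lemma 12, and let $K_1=\tau(K\times\mathbb B_r)$. If $|H(x)-H(x')|>r$, the claim follows from (3).

Otherwise put $y=\tau(x',H(x)-H(x'))\in K_1$. Then $H(y)=H(x)$, and (3) gives
$$|f(y)-f(x')|\le Ck^{L/2}|H(x)-H(x')|.$$
Apply Lemma 14 to $K_1$, and use the resulting compact set as $\Sigma=K_0$ in Proposition 18. This bounds $|f(x)-f(y)|$ as required. ∎

### A.4 Proof of Theorem 6

Proposition 18 uses the auxiliary error only on the discs through $\Sigma$. We choose $\Sigma$ randomly and of dimension at most $k+1$. This makes the exponent independent of $d$. We may assume $|K|>0$.

*Step 1: a coupling.* Let $X$ be uniform on $K$. Since $K$ is covered by finitely many boxes, $H(X)$ has a bounded density. Choose finitely many boxes with closures in $A$ whose bases $V$ cover $H(K)$. In the first of these boxes with $H(X)\in V$, put $X'=\Phi^{-1}(H(X),w)$, where $w$ is drawn uniformly from $V'$.

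Then $H(X')=H(X)$, and $X'$ has a bounded density on a compact set $K_A\subset A$. Let $K'$ be given by Lemma 14 for $K\cup K_A$.

*Step 2: the random set.* Cover $K'$ by boxes $O_1,\dots,O_m$ so small that any two that meet lie in a common box $O_{ij}$, with $O_{ii}=O_i$. Draw $w_i$ uniformly from $V_i'$, independently of each other and of $(X,X')$. Put $s_i(h)=\Phi_i^{-1}(h,w_i)$. Let $\Sigma$ be the union of the following vertical segments:

- those in $\overline{O_{ij}}$ from $s_i(h)$ to $s_j(h)$, for $O_i\cap O_j\ne\emptyset$ and $h\in\overline{V_i\cap V_j}$, including the case $i=j$;
- those in $O_i$ from $X$ to $s_i(H(X))$ whenever $X\in O_i$, and likewise for $X'$.

The set $\Sigma$ is compact and lies in the deterministic set $K_0=\bigcup\overline{O_{ij}}$.

*Step 3: $X$ and $X'$ are linked in $\Sigma$.* In cases (a) and (b), relate $x\in K'\cap O_i$ and $x'\in K'\cap O_j$ if $s_i(H(x))\sim_\Sigma s_j(H(x'))$. The vertical segments make this independent of the choice of $i$ and $j$. So it is an equivalence relation on $K'$.

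It has the continuation property. To see this, subdivide two given paths so that each piece stays in one box, and replace a piece $\gamma$ in $O_i$ by $s_i\circ H\circ\gamma$. The relation therefore contains $\sim_{K'}$. Together with the segments at $X$ and $X'$, this gives $X\sim_\Sigma X'$.

In case (c), the link in $K'$ yields a chain of boxes in which consecutive ones meet at the level $H(X)$. Delete the loops from this chain. What remains gives a link in $\Sigma$ of at most $m+1$ vertical segments, whose length is at most $C$.

*Step 4: the auxiliary error on the discs.* Let $\chi=|f_{\rm aux}-F|$ and $\delta=\|\chi\|_{L^2(\Omega)}$. The set $\tau(\Sigma\times\mathbb B_r)$ is a union of at most $C$ sets $\zeta(G)$, where $\zeta$ is a random $C$-Lipschitz map. Here $G$ is one of the convex bodies $\overline{V_i\cap V_j}\times[0,1]\times\mathbb B_r$ or $[0,1]\times\mathbb B_r$. We claim that
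$$\mathbb E\int_G(\chi\circ\zeta)^2\le C\delta^2, \tag{13}$$
where a segment that is absent contributes zero.

In the coordinates of $O_{ij}$, a point on a segment of the first kind is $(h,(1-t)Y+tY')$. For fixed $h$, the variables $Y,Y'$ have bounded densities and are independent, or equal if $i=j$. Their convex combinations thus have bounded densities, uniformly in $h$ and $t$. The variable $h$ is integrated against Lebesgue measure.

On a segment of the second kind, the point at time $t$ has a bounded density, because $(X,w_i)$ and $(X',w_i)$ have bounded densities on bounded sets. Finally, $\tau(\cdot,u)$ increases densities by a factor of at most $\kappa$. This proves (13).

By (3), $\chi\circ\zeta$ is $Ck^{L/2}$-Lipschitz. Shrink $G$ by a factor $\rho\in(0,1]$ towards a maximizer of $\chi\circ\zeta$, and average over the shrunken copy. Since $\dim G\le2k+1$,
$$\sup_G\chi\circ\zeta\le Ck^{L/2}\rho+C\rho^{-(2k+1)/2}\|\chi\circ\zeta\|_{L^2(G)} .$$
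If $0<\delta\le1$, take $\rho=\delta^{2/(2k+3)}$, and if $\delta=0$, let $\rho\downarrow0$. With (13), this gives $(\mathbb E\delta_\Sigma^2)^{1/2}\le Ck^{L/2}\delta^{2/(2k+3)}$. By Proposition 18,
$$\big(\mathbb E|f(X)-f(X')|^2\big)^{1/2}\le Ck^{2L}\delta^{2/(2k+3)}+(C/L)^{L/2}.$$
For $\delta>1$, this bound follows directly from (3).

Since $g(X)=g(X')$, we have
$$|f_T(X)-g(X)|\le|f_T(X')-g(X')|+|f(X)-f(X')|.$$
Taking root mean squares proves the theorem. ∎

### A.5 Proofs of Corollaries 7 and 8

*Proof of Corollary 7.* By Lemma 4, the infimum of (1) is at most the empirical loss of $f^*$ plus $\lambda(kL+B_0)$. That loss is at most $T\nu^2$. Thus every solution, and every network from Lemma 4, satisfies $|\theta|^2\le RL$ with $R=C(1+\nu^2/\lambda)$.

Absorb the biases by adding a constant neuron to the input and to each hidden layer. The product of the Frobenius norms is then at most $(R+1)^{L/2}$. By homogeneity we may rescale the layers to have equal norms.

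We use Theorem 1 of Golowich et al. (2018). It concerns scalar bias-free networks with 1-Lipschitz, positively homogeneous, coordinatewise activations. If $\|W_\ell\|_F\le M_\ell$ and the inputs have norm at most $R_0$, it bounds the Rademacher complexity by $R_0(1+\sqrt{2L\log2})\prod_\ell M_\ell/\sqrt N$.

Our outputs are bounded by $C(R+1)^{L/2}$. By symmetrization and contraction, the largest deviation between empirical and population loss over $\{|\theta|^2\le RL\}$ has expectation at most $C\sqrt L(R+1)^L/\sqrt N$. By Markov's inequality and the assumption on $N$, the deviation is at most $\lambda$ with probability at least $1-\beta$. The same bound then holds for the uniform limit $f^*$.

On this event, every solution satisfies
$$\frac{\|f_{\rm aux}-F\|_{L^2(\Omega)}^2}{|\Omega|}+\frac{\|f_T-g\|_{L^2(A)}^2}{|A|}+\lambda|\theta|^2\le\lambda(kL+B_0+3).$$
So (2) holds with $B=B_0+3$, and both errors are at most $C\sqrt{\lambda L}$. Apply Theorem 6 and use $\lambda L\le1$. For the noiseless choice of $L$, we have $C^L=N^{o(1)}$, and $(C/L)^{L/2}$ decays faster than every power of $N$. ∎

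*Proof of Corollary 8.* The derivation of (7) uses only that $\varepsilon\le r/2$. Summing (7) therefore gives $P_L(F)\ge kL+2\log v$. Lemma 4 gives $P_L(F)\le kL+B_0$. Deleting an output shows that $P_L(F)\le P_L(F,h)$.

If $h$ is a smooth function of $H$, Lemma 4 applies to $(F,h)$, and the difference is bounded.

Conversely, suppose that the difference is bounded along a sequence $L\to\infty$. At these depths, $(F,h)$ is a uniform limit of networks that satisfy (2) with a fixed $B$. Let $x,x'\in U$ have the same feature. Theorem 5 with $K=\{x,x'\}$ gives $|h(x)-h(x')|\le(C/L)^{L/2}$ along the sequence. Hence $h(x)=h(x')$. ∎
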